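# An Elementary Proof of the Oracle Inequality for V-fold Cross-Validated Series Quantile Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a known oracle inequality for series quantile regression with the number of terms chosen by $V$-fold cross-validation. The excess check loss of the selected estimator is at most $C_V(1+o_p(1))$ times that of the best candidate, where $C_V=V/(V-1)$ for equal folds. We assume i.i.d. data, a Lipschitz conditional density bounded above and away from zero at the quantile, well-conditioned regressors, uniformly vanishing approximation errors and folds of comparable size. The smallest candidate dimension must grow faster than $V$, and the largest must satisfy a growth restriction. These conditions are implied by those of the original theorem. The proof rests on the scalar Bernstein inequality, one fourth-moment calculation and a deterministic lemma on convex functions. It also yields the accompanying risk expansions and the $L^2$ bound.

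## 1 Introduction

Quantile regression describes how covariates move the different parts of an outcome distribution. In its nonparametric form, the object to be estimated is the function $h_0$ in

$$Y=h_0(X)+u,\qquad P(u\le 0\mid X)=\tau, \tag{1.1}$$

for a given $\tau\in(0,1)$. Write $\psi(e)=\tau-1\{e\le0\}$ and $\rho_\tau(e)=e\psi(e)$. For observations $(Y_i,X_i)$ indexed by $I=\{1,\dots,n\}$, put $\rho_{\tau,i}(h)=\rho_\tau(Y_i-h(X_i))$. A vector $P_k$ of $k$ approximating functions spans a space $\mathcal H_k$. The series version of the Koenker and Bassett (1978) estimator is

$$\hat h_k\in\arg\min_{h\in\mathcal H_k}\sum_{i\in I}\rho_{\tau,i}(h). \tag{1.2}$$

To choose $k$ from $\mathcal K=\{\underline\kappa,\dots,\bar\kappa\}$, partition $I$ into $V\ge2$ nonrandom folds $I_1,\dots,I_V$ of sizes $n_1,\dots,n_V$. Both $\mathcal K$ and $V$ may depend on $n$. Let $\hat h_{-j,k}$ be the estimator (1.2) computed from the $n_{-j}=n-n_j$ observations in $I_{-j}=I\setminus I_j$. Ties in a fit are broken by any measurable rule that uses only the observations being fitted. Cross-validation selects

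$$\hat k_V\in\arg\min_{k\in\mathcal K}\mathrm{CV}(k),\qquad \mathrm{CV}(k)=\frac1V\sum_{j=1}^V\frac1{n_j}\sum_{i\in I_j}\big[\rho_{\tau,i}(\hat h_{-j,k})-\rho_{\tau,i}(h_0)\big]. \tag{1.3}$$

The terms in $h_0$ do not affect the minimizer. Accuracy is measured by $\Delta(h)=E[\rho_{\tau,i}(h)-\rho_{\tau,i}(h_0)]$, where $h$ is held fixed in the expectation.

The main theorem of the source paper, cited here as [S], states that

$$\frac{\Delta(\hat h_{\hat k_V})}{\min_{k\in\mathcal K}\Delta(\hat h_k)}\le C_V(1+o_p(1)),\qquad C_V=\frac1V\sum_{j=1}^V\frac n{n_{-j}}. \tag{1.4}$$

It holds under regularity conditions on the density, the basis and the folds, with $V/\underline\kappa\to0$ and a limit on the growth of $\bar\kappa$. We reprove (1.4) and the other three theorems of [S] under Assumptions 2.1 and 2.2 below, which are slightly weaker than the conditions used there.

For least squares, the optimality of cross-validation goes back to Li (1987), who sums moment bounds for quadratic forms (Whittle, 1960) over the candidates. The inflation of the variance term by $V/(V-1)$ is studied by Arlot (2008) and Navarro and Saumard (2017). Arlot and Lerasle (2016) treat the $V$-fold criterion in density estimation as a U-statistic. For general losses, van der Vaart, Dudoit and van der Laan (2006) apply Bernstein-type inequalities conditionally on the training sample. We borrow the summation, the U-statistic and the conditioning from these works.

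The quantile estimator has no closed form and must first be linearized. In growing dimension this is usually done with maximal inequalities for empirical processes; see He and Shao (2000), Belloni et al. (2019) and, for predictive risk, Giessing and He (2019). In fixed dimension there is an easier route, due to Pollard (1991) and Hjort and Pollard (1993): convexity turns a pointwise approximation of the criterion into an approximation of its minimizer.

Our main observation is that the easier route suffices here. On the relevant ball, the nonlinear part of the check loss is nonnegative and uniformly small. Bernstein's inequality at a single point therefore has an exponent that is a diverging multiple of $k$. This pays for a union bound over one net, and convexity does the rest with constants that do not depend on $k$. After linearization, the estimation error and the dependence between folds are both quadratic forms in the same score vectors, and one lemma handles both.

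The proof uses no symmetrization, chaining, VC theory, matrix concentration or preliminary consistency result. By comparison, [S] cites empirical process theory, random matrix inequalities, trace inequalities and Whittle's inequalities. Its appendix was not available to us, so this comparison rests on its main text and bibliography. We know of no other proof of (1.4).

Section 2 states the assumptions and theorems, and Section 3 concludes. Appendix A contains the proofs. Appendix B proves the two auxiliary lemmas that they use.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For a function $h$, $\|h\|_\infty$ is the supremum of $|h|$ over the support of $X$, and $\|h\|_2^2=E[h(X)^2]$. The positive constants $c$ and $C$ may change from line to line and depend only on $\tau$ and the constants in the assumptions. The constants $c_\varepsilon$ and $C_\varepsilon$ may also depend on $\varepsilon$.

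## 2 The Cross-Validated Series Quantile Estimator

Let $h_{0,k}$ minimize $\Delta$ over $\mathcal H_k$, and let $f(\cdot\mid x)$ be the density of $u$ given $X=x$. Define

$$Q_k=E[P_k(X)P_k(X)'],\qquad J_k=E[f(0\mid X)P_k(X)P_k(X)'],\qquad \xi_k=\sup_x\|P_k(x)\|.$$

**Assumption 2.1** *There are positive constants $\underline c_f,\bar c_f,\underline c_\lambda,\bar c_\lambda$ such that:*

*(i) the observations are i.i.d. and satisfy (1.1);*

*(ii) $|f(s\mid x)-f(t\mid x)|\le\bar c_f|s-t|$ for all $s,t,x$;*

*(iii) $\underline c_f\le f(0\mid x)\le\bar c_f$ for all $x$;*

*(iv) $\max_{k\in\mathcal K}\|h_{0,k}-h_0\|_\infty\to0$;*

*(v) the eigenvalues of every $Q_k$ lie in $[\underline c_\lambda,\bar c_\lambda]$;*

*(vi) $V/\underline\kappa\to0$ and $(\log V)^5\max_{k\in\mathcal K}k\xi_k^2/n\to0$.*

Assumption 2.1 of [S] implies this one. Its part (vi) has $\log n$ in place of $\log V$, and it multiplies $V/\underline\kappa$ by a factor larger than one. It also requires a bounded second derivative of the density, a bound $\|h_{0,k}-h_0\|_2\le C_0k^{-\gamma}$, and $\max_{k\in\mathcal K}\xi_kk^{-\gamma}\to0$. The four theorems below need none of these three conditions. As in [S], $\underline\kappa/V$ may diverge arbitrarily slowly, and the spaces $\mathcal H_k$ need not be nested.

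For a sample size $m$, put

$$R_m(k)=\frac{\tau(1-\tau)\operatorname{tr}(J_k^{-1}Q_k)}{2m}+\Delta(h_{0,k}).$$

The theorems carry the same numbers as their counterparts in [S].

**Theorem 2.1** *If Assumption 2.1 holds, then*

$$\max_{k\in\mathcal K}\left|\frac{\Delta(\hat h_k)}{R_n(k)}-1\right|=o_p(1). \tag{2.1}$$

**Assumption 2.2** *There is a constant $c_0\in(0,1]$ such that $n_j\ge c_0n_l$ for all $j,l\le V$.*

**Theorem 2.2** *Let $R_{n,V}(k)=V^{-1}\sum_{j=1}^VR_{n_{-j}}(k)$. If Assumptions 2.1 and 2.2 hold, then*

$$\max_{k\in\mathcal K}\left|\frac{\mathrm{CV}(k)}{R_{n,V}(k)}-1\right|=o_p(1). \tag{2.2}$$

**Remark 2.1.** Applying Bernstein's inequality to the whole loss on each fold gives a failure probability of order $e^{-c_\varepsilon k/V}$. The sum of these bounds over $j$ and $k$ need not vanish under $V/\underline\kappa\to0$. For this reason the proof averages the leading terms over all folds and treats only a small remainder fold by fold.

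**Theorem 2.3** *If Assumptions 2.1 and 2.2 hold, then*

$$\Delta(\hat h_{\hat k_V})\le(1+o_p(1))\min_{k\in\mathcal K}R_{n,V}(k)\le C_V(1+o_p(1))\min_{k\in\mathcal K}\Delta(\hat h_k). \tag{2.3}$$

*Moreover,*

$$1+\frac1{V-1}\le C_V\le1+\frac1{c_0(V-1)}, \tag{2.4}$$

*with equality on the left exactly when the folds have equal size.*

**Remark 2.2.** The outer inequality in (2.3) is (1.4). The first inequality implies display (2.8) of [S], which has an additional factor $C_V>1$ on the right. If also $V\to\infty$, then (2.4) shows that the ratio in (1.4) tends to one in probability.

**Theorem 2.4** *If Assumptions 2.1 and 2.2 hold, then*

$$\|\hat h_{\hat k_V}-h_0\|_2^2\le2\underline c_f^{-1}(1+o_p(1))\min_{k\in\mathcal K}R_{n,V}(k). \tag{2.5}$$

**Remark 2.3.** The constant in [S] is the larger number $4\underline c_f^{-1}(\bar c_\lambda/\underline c_\lambda+1)$. Suppose in addition, as [S] does, that $\|h_{0,k}-h_0\|_2\le C_0k^{-\gamma}$ and that $\mathcal K$ contains an integer of exact order $n^{1/(1+2\gamma)}$. Then (2.4) and (A.3) below give $R_{n,V}(k)=O(k/n+k^{-2\gamma})$ on $\mathcal K$. Hence (2.5) yields $\|\hat h_{\hat k_V}-h_0\|_2=O_p(n^{-\gamma/(1+2\gamma)})$.

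## 3 Conclusion

Under Assumptions 2.1 and 2.2, the four theorems of [S] follow from convexity and scalar probability inequalities. The argument also replaces $\log n$ by $\log V$ in the growth restriction. With a fixed number of folds, that restriction is simply $\max_{k\in\mathcal K}k\xi_k^2=o(n)$. Leave-one-out cross-validation is excluded, here as in [S], by the condition $V/\underline\kappa\to0$.

## References

[S] Manuscript on $V$-fold cross-validated series quantile estimators, Theorems 2.1–2.4. The copy used here shows no title or author names.

Arlot, S. (2008): "V-fold Cross-Validation Improved: V-fold Penalization," arXiv:0802.0566.

Arlot, S. and Lerasle, M. (2016): "Choice of V for V-Fold Cross-Validation in Least-Squares Density Estimation," *Journal of Machine Learning Research*, 17, 1–50.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019): "Conditional Quantile Processes Based on Series or Many Regressors," *Journal of Econometrics*, 213; arXiv:1105.6154.

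Boucheron, S., Lugosi, G. and Massart, P. (2013): *Concentration Inequalities*. Oxford University Press.

Giessing, A. and He, X. (2019): "On the Predictive Risk in Misspecified Quantile Regression," *Journal of Econometrics*, 213; arXiv:1802.00555.

He, X. and Shao, Q.-M. (2000): "On Parameters of Increasing Dimensions," *Journal of Multivariate Analysis*, 73, 120–135.

Hjort, N. L. and Pollard, D. (1993): "Asymptotics for Minimisers of Convex Processes," arXiv:1107.3806.

Knight, K. (1998): "Limiting Distributions for $L_1$ Regression Estimators under General Conditions," *Annals of Statistics*, 26, 755–770.

Koenker, R. and Bassett, G. (1978): "Regression Quantiles," *Econometrica*, 46, 33–50.

Li, K.-C. (1987): "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *Annals of Statistics*, 15, 958–975.

Navarro, F. and Saumard, A. (2017): "Slope Heuristics and V-Fold Model Selection in Heteroscedastic Regression Using Strongly Localized Bases," arXiv:1505.05654.

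Pollard, D. (1991): "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7, 186–199.

Rockafellar, R. T. (1970): *Convex Analysis*. Princeton University Press.

van der Vaart, A. W., Dudoit, S. and van der Laan, M. J. (2006): "Oracle Inequalities for Multi-fold Cross Validation," *Statistics & Decisions*, 24, 351–371.

Whittle, P. (1960): "Bounds for the Moments of Linear and Quadratic Forms in Independent Variables," *Theory of Probability and Its Applications*, 5, 302–305.

## Appendix

## A Proofs of the Main Results

Fix $\varepsilon\in(0,1/2)$ and set

$$\eta=\max_{k\in\mathcal K}\|h_{0,k}-h_0\|_\infty,\qquad \delta=\max_{k\in\mathcal K}\xi_k\sqrt{k/n},\qquad \alpha=\delta^{2/5}.$$

Assumption 2.1 gives $\eta\to0$ and $\alpha\log V\to0$. Since $V\ge2$, also $\alpha\to0$. All bounds below hold for $n$ beyond a threshold that may depend on $\varepsilon$, but not on $k$ or on the fold.

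We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2) in the following form. Let $U_i$ be independent with $|U_i|\le M$ and $EU_i^2\le v$, and let the weights $\omega_i\in[0,1/m]$ sum to one. Then for $t>0$,

$$P\Big(\Big|\sum_i\omega_i(U_i-EU_i)\Big|>t\Big)\le2\exp\Big(-\frac{mt^2}{2(v+Mt)}\Big). \tag{A.1}$$

**The check loss.** The identity of Knight (1998), obtained by integrating the derivative in $t$, reads

$$\rho_\tau(e-t)-\rho_\tau(e)=-t\psi(e)+r(e,t),\qquad r(e,t)=\int_0^t(1\{e\le s\}-1\{e\le0\})\,ds.$$

The remainder is convex in $t$ and satisfies $0\le r(e,t)\le|t|$. By Assumption 2.1(ii), for all real $b$ and $t$,

$$\big|E[r(u-b,t)\mid X]-\tfrac12f(b\mid X)t^2\big|\le\bar c_f|t|^3. \tag{A.2}$$

Take $b=0$ and $t=h(X)-h_0(X)$. Since $E[\psi(u)\mid X]=0$, we get for bounded $h-h_0$

$$\big|\Delta(h)-\tfrac12E[f(0\mid X)(h-h_0)^2(X)]\big|\le\bar c_f\|h-h_0\|_\infty\|h-h_0\|_2^2. \tag{A.3}$$

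**Coordinates.** Fix $k\in\mathcal K$, which we drop from the new symbols. Let $b=h_{0,k}-h_0$ and $H=E[f(b(X)\mid X)P_k(X)P_k(X)']$. By Assumption 2.1(ii)–(v), $H$ lies between $(1-C\eta)J_k$ and $(1+C\eta)J_k$, and its eigenvalues lie in $[c,C]$. Parametrize $\mathcal H_k$ by $h_\theta=h_{0,k}+P_k'H^{-1/2}\theta$, and define

$$Z_i=H^{-1/2}P_k(X_i),\qquad \zeta_i=\psi(u_i-b(X_i))Z_i,\qquad r_i(\theta)=r(u_i-b(X_i),Z_i'\theta).$$

Then $\|\zeta_i\|\le\|Z_i\|\le C\xi_k$ and $\|E\zeta_i\zeta_i'\|\le\|EZ_iZ_i'\|\le C$. Knight's identity becomes

$$\rho_{\tau,i}(h_\theta)-\rho_{\tau,i}(h_{0,k})=-\zeta_i'\theta+r_i(\theta). \tag{A.4}$$

We have $E[\psi(u-b(X))^2\mid X]=\tau^2+(1-2\tau)P(u\le b(X)\mid X)=\tau(1-\tau)+O(\eta)$. Therefore

$$s_k\equiv E\|\zeta_i\|^2=(1+O(\eta))\,\tau(1-\tau)\operatorname{tr}(J_k^{-1}Q_k),\qquad ck\le s_k\le Ck. \tag{A.5}$$

Every sample that we fit has at least $c_1n$ observations, where $c_1=1$ for Theorem 2.1 and $c_1=c_0/2$ for Theorem 2.2. Put $\sigma^2=2s_k/(c_1n)$, so that

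$$ck/n\le\sigma^2\le Ck/n\qquad\text{and}\qquad\sigma^2\le CR_n(k).$$

If $\|\theta\|\le5\sigma$, then $|Z_i'\theta|\le C\delta$. Writing $\bar r(\theta)=Er_i(\theta)$ and using (A.2), we obtain for such $\theta$

$$0\le r_i(\theta)\le C\delta,\qquad \big|\bar r(\theta)-\tfrac12\|\theta\|^2\big|\le C\delta\|\theta\|^2,\qquad Er_i(\theta)^2\le C\delta\sigma^2. \tag{A.6}$$

The third bound follows from the first two. Now take expectations in (A.4). Because $\Delta(h_\theta)$ is minimized at $\theta=0$ and $\bar r(\theta)=O(\|\theta\|^2)$, the linear term must vanish. Thus

$$E\zeta_i=0,\qquad \Delta(h_\theta)=\Delta(h_{0,k})+\bar r(\theta). \tag{A.7}$$

Since also $\|\zeta_i\|^2\le C\delta^2n/k\le n/k$, Lemma B.2 applies to the vectors $\zeta_i$.

**Lemma A.1** *Suppose Assumption 2.1 holds. Let $A\subset I$ be nonrandom with $m\ge c_1n$ elements. Let $\hat\theta$ minimize $\sum_{i\in A}\rho_{\tau,i}(h_\theta)$, and put $W=m^{-1}\sum_{i\in A}\zeta_i$. There is an event, determined by the observations in $A$ and of probability at least $1-C_\varepsilon k^{-2}$, on which*

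$$\|\hat\theta\|\le2\sigma,\qquad \|\hat\theta-W\|\le9\sqrt\alpha\,\sigma,\qquad |\Delta(h_{\hat\theta})-R_m(k)|\le\varepsilon\sigma^2.$$

**Proof.** Apply Lemma B.2 with $a_{il}=m^{-2}1\{i,l\in A\}$. Except with probability $C_\varepsilon k^{-2}$,

$$\big|\|W\|^2-s_k/m\big|\le\varepsilon\sigma^2. \tag{A.8}$$

Since $s_k/m\le\sigma^2/2$, this implies $\|W\|\le\sigma$.

By (A.4), $\hat\theta/\sigma$ minimizes $g(t)-(W/\sigma)'t$, where

$$g(t)=\frac1{m\sigma^2}\sum_{i\in A}r_i(\sigma t)$$

is convex and nonnegative. For $\|t\|\le5$, (A.6) gives $|Eg(t)-\|t\|^2/2|\le C\delta\le\alpha/2$. By (A.1) and (A.6),

$$P\big(|g(t)-Eg(t)|>\alpha/2\big)\le2\exp(-cm\sigma^2\alpha^2/\delta)\le2\exp(-ck/\sqrt\alpha).$$

Hence the hypothesis of Lemma B.1 fails at some point of its net with probability at most

$$2\exp\big(k\log(11/\alpha)-ck/\sqrt\alpha\big)\le2e^{-k}.$$

Outside these two exceptional events, Lemma B.1 with $w=W/\sigma$ gives $\|\hat\theta-W\|\le9\sqrt\alpha\,\sigma$, and so $\|\hat\theta\|\le2\sigma$. By (A.5)–(A.7),

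$$\Delta(h_{\hat\theta})-R_m(k)=\tfrac12\big(\|W\|^2-s_k/m\big)+O\big((\sqrt\alpha+\delta+\eta)\sigma^2\big).$$

The last claim now follows from (A.8). ∎

**Proof of Theorem 2.1.** Apply Lemma A.1 with $A=I$ for every $k\in\mathcal K$. The failure probabilities sum to at most $C_\varepsilon/\underline\kappa\to0$. On the remaining event, $|\Delta(\hat h_k)-R_n(k)|\le C\varepsilon R_n(k)$ for all $k\in\mathcal K$. Since $\varepsilon$ is arbitrary, (2.1) follows. On the same event, $\|\hat\theta\|\le2\sigma$ gives

$$\max_{k\in\mathcal K}\|\hat h_k-h_0\|_\infty\le\eta+C\delta, \tag{A.9}$$

which we record for later use. ∎

**Proof of Theorem 2.2.** Assumption 2.2 gives $Vn_j\ge c_0n$ and $n_{-j}\ge c_0n/2$. Fix $k$ and write $R=R_{n,V}(k)$, so that $R\ge R_n(k)\ge c\sigma^2$. Let $\hat\theta_j$, $W_j$ and $\mathcal E_j$ be the estimator, the average score and the event of Lemma A.1 for $A=I_{-j}$. Let $E_j$ denote expectation given the observations in $I_{-j}$.

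For $i\in I_j$, (A.4) gives

$$\rho_{\tau,i}(\hat h_{-j,k})-\rho_{\tau,i}(h_0)=d_i-\zeta_i'W_j+U_i,$$

where

$$d_i=\rho_{\tau,i}(h_{0,k})-\rho_{\tau,i}(h_0),\qquad U_i=\zeta_i'(W_j-\hat\theta_j)+r_i(\hat\theta_j).$$

By (A.7), $Ed_i+E_jU_i=\Delta(\hat h_{-j,k})$. Put $\omega_i=1/(Vn_j)$ for $i\in I_j$. Then

$$\mathrm{CV}(k)-\frac1V\sum_j\Delta(\hat h_{-j,k})=T_1-T_2+\frac1V\sum_jT_{3,j}, \tag{A.10}$$

where

$$T_1=\sum_{i\in I}\omega_i(d_i-Ed_i),\qquad T_2=\sum_j\sum_{i\in I_j}\sum_{l\in I_{-j}}\frac{\zeta_i'\zeta_l}{Vn_jn_{-j}},\qquad T_{3,j}=\frac1{n_j}\sum_{i\in I_j}(U_i-E_jU_i).$$

*The term $T_1$.* We have $|d_i|\le|b(X_i)|\le1$. By (A.3), $Ed_i^2\le\|b\|_2^2\le C\Delta(h_{0,k})\le CR$. The weights sum to one and are at most $1/(c_0n)$. So (A.1) gives

$$P(|T_1|>\varepsilon R)\le2e^{-c_\varepsilon nR}\le C_\varepsilon k^{-2}.$$

*The term $T_2$.* This quadratic form has zero diagonal and coefficients at most $Cn^{-2}$. Lemma B.2 gives

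$$P(|T_2|>\varepsilon\sigma^2)\le C_\varepsilon k^{-2}.$$

*The terms $T_{3,j}$.* Given the observations in $I_{-j}$, the variables $U_i$, $i\in I_j$, are independent. On $\mathcal E_j$, Lemma A.1 and (A.6) give $|U_i|\le C\delta$ and $E_jU_i^2\le C(\alpha+\delta)\sigma^2$. Since $\delta\le\alpha$, a conditional application of (A.1) yields

$$P\big(\mathcal E_j\cap\{|T_{3,j}|>\varepsilon\sigma^2\}\big)\le2\exp\Big(-\frac{c_\varepsilon}\alpha\cdot\frac kV\Big)\le2k^{-2}.$$

For the last step, Assumption 2.1(vi) gives $c_\varepsilon/\alpha\ge2+2\log V$ and $k/V\ge1$ for large $n$. The product of these two quantities is then at least $2k/V+2\log V\ge2\log k$.

On $\bigcap_j\mathcal E_j$, the average $V^{-1}\sum_j\Delta(\hat h_{-j,k})$ is within $\varepsilon\sigma^2$ of $R$. Together with (A.10) and the three bounds above, this shows that

$$P\big(|\mathrm{CV}(k)-R_{n,V}(k)|>C\varepsilon R_{n,V}(k)\big)\le C_\varepsilon Vk^{-2}.$$

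The sum over $k\in\mathcal K$ is at most $C_\varepsilon V/\underline\kappa\to0$. Since $\varepsilon$ is arbitrary, (2.2) follows. ∎

**Proof of Theorem 2.3.** Both terms of $R_n(k)$ are nonnegative, and $R_{n,V}(k)$ is obtained by multiplying the first by $C_V>1$. Hence $R_n\le R_{n,V}\le C_VR_n$. Theorem 2.1, Theorem 2.2 and the definition of $\hat k_V$ give

$$\Delta(\hat h_{\hat k_V})\le(1+o_p(1))R_{n,V}(\hat k_V)=(1+o_p(1))\min_{k\in\mathcal K}\mathrm{CV}(k)=(1+o_p(1))\min_{k\in\mathcal K}R_{n,V}(k).$$

By Theorem 2.1 again, $\min_kR_{n,V}(k)\le C_V\min_kR_n(k)=C_V(1+o_p(1))\min_k\Delta(\hat h_k)$. This proves (2.3).

The numbers $n_{-j}/n$ have average $(V-1)/V$. Strict convexity of $x\mapsto1/x$ gives the lower bound in (2.4) and its equality case. The upper bound follows from $n/n_{-j}=1+n_j/n_{-j}$ and $n_{-j}\ge c_0(V-1)n_j$. ∎

**Proof of Theorem 2.4.** By (A.3) and (A.9), $\Delta(\hat h_{\hat k_V})\ge(\underline c_f/2-o_p(1))\|\hat h_{\hat k_V}-h_0\|_2^2$. Combine this with the first inequality in (2.3). ∎

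## B Auxiliary Lemmas

The first lemma is a quantitative form of the convexity argument of Pollard (1991) and Hjort and Pollard (1993). Its Lipschitz step is classical (Rockafellar, 1970, Section 10).

**Lemma B.1** *Let $0<\alpha\le1/81$, and let $B_r$ be the closed ball of radius $r$ about the origin in $\mathbb R^k$. There is a set $N\subset B_5$ of at most $(11/\alpha)^k$ points with the following property. Suppose $g:\mathbb R^k\to[0,\infty)$ is convex and*

$$\big|g(t)-\|t\|^2/2\big|\le\alpha\qquad\text{for all }t\in N.$$

*Then for each $w\in B_1$, every minimizer of $G(t)=g(t)-w't$ lies within $9\sqrt\alpha$ of $w$.*

**Proof.** Let $N$ be a maximal $\alpha$-separated subset of $B_5$. Every point of $B_5$ is within $\alpha$ of $N$, and comparing volumes gives $|N|\le(1+10/\alpha)^k$.

For each unit vector $v$, a point $t\in N$ nearest to $5v$ satisfies $v't\ge4$. By the separation theorem, the convex hull of $N$ contains $B_4$. Since $g\le13$ on $N$, we have $0\le g\le13$ on $B_4$.

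For distinct $x,y\in B_3$, the point $z=y+(y-x)/\|y-x\|$ lies in $B_4$. Convexity gives

$$\frac{g(y)-g(x)}{\|y-x\|}\le g(z)-g(y)\le13.$$

So $g$ is 13-Lipschitz on $B_3$, where $\|t\|^2/2$ is 3-Lipschitz. Passing to a nearest point of $N$ shows that $|g(t)-\|t\|^2/2|\le17\alpha$ on $B_2$.

The sphere $\|t-w\|=9\sqrt\alpha$ lies in $B_2$. On it,

$$G(t)-G(w)\ge\tfrac12\|t-w\|^2-34\alpha>0.$$

By convexity, $G\le G(w)$ on the segment from $w$ to any minimizer. That segment therefore cannot meet the sphere. ∎

**Lemma B.2** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. in $\mathbb R^k$ with mean zero and covariance matrix $\Sigma$. Suppose $\|\zeta_i\|^2\le n/k$ and $\|\Sigma\|\le M$. Let $a_{il}$ be nonrandom with $|a_{il}|\le Mn^{-2}$. Then for every $\varepsilon>0$,*

$$P\Big(\Big|\sum_{i,l}a_{il}\zeta_i'\zeta_l-\operatorname{tr}(\Sigma)\sum_ia_{ii}\Big|>\frac{\varepsilon k}n\Big)\le\frac{C_\varepsilon}{k^2},$$

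*where $C_\varepsilon$ depends only on $M$ and $\varepsilon$.*

**Proof.** In this proof $C$ depends only on $M$. We have $E\|\zeta_1\|^4\le(n/k)\operatorname{tr}\Sigma\le Mn$. The diagonal part $\sum_ia_{ii}\|\zeta_i\|^2$ therefore has variance at most $Cn^{-2}$. By Chebyshev's inequality, it is within $\varepsilon k/(2n)$ of its mean except with probability $C_\varepsilon k^{-2}$.

Put $q_{il}=\zeta_i'\zeta_l$ and $S=\sum_{i\ne l}a_{il}q_{il}$, and expand $ES^4$. A product of four $q$'s has mean zero if some index occurs exactly once. Up to relabelling, five products remain.

- With two distinct indices: $Eq_{12}^4\le(n/k)^2\operatorname{tr}(\Sigma^2)\le Cn^2$.
- With three: $Eq_{12}^2q_{13}^2=E(\zeta_1'\Sigma\zeta_1)^2\le Cn$. By the Cauchy–Schwarz inequality, $|Eq_{12}^2q_{13}q_{23}|$ has the same bound.
- With four: $Eq_{12}^2q_{34}^2=(\operatorname{tr}(\Sigma^2))^2\le Ck^2$ and $Eq_{12}q_{23}q_{34}q_{41}=\operatorname{tr}(\Sigma^4)\le Ck$.

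At most $Cn^d$ terms have $d$ distinct indices, and each coefficient is at most $Cn^{-8}$ in absolute value. Hence $ES^4\le Ck^2n^{-4}$. Markov's inequality gives $P(|S|>\varepsilon k/(2n))\le C_\varepsilon k^{-2}$. ∎
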